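\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newenvironment{prova}{\noindent{\bf Proof. }}{\hfill$\bullet$\medskip}

\begin{document}

\title{Averaging of the wave number in the spectrum of a discretized fractional Helmholtz equation on the square, and the sharp exponent for the exceptional eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fractional centered differences on an $n\times n$ grid turn $(-\Delta)^{\alpha/2}+\mu(x,y)$ on the unit square into a non-normal Toeplitz-plus-diagonal matrix, whose spectral symbol does not depend on the complex wave number $\mu$. We ask what the eigenvalues retain of $\mu$. For $1<\alpha<2$ and Riemann-integrable $\mu$, they equal the eigenvalues of the Toeplitz part plus the mean of $\mu$, with a mean square error tending to zero. If $\mu$ is continuous, only $O(n^{3-\alpha}\log^3n)$ of the $n^2$ imaginary parts differ from the mean of $\im\mu$ by more than a fixed amount. The exponent $3-\alpha$ is sharp, even for $C^\infty$ wave numbers. For $0<\alpha<1$ averaging fails: after almost every real perturbation of a Lipschitz $\mu$ by an explicit smooth random field, the imaginary parts are distributed as the function $\im\mu$ itself. The value $\alpha=1$ is left open.
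\end{abstract}

\section{Introduction}

Let $\Omega=[0,1]^2$ and let $\mu:\Omega\to\mathbb C$. This work concerns the nonlocal Helmholtz problem
\[
\begin{cases}
(-\Delta)^{\alpha/2}u+\mu(x,y)u=v & \text{in }\Omega,\\
u=0 & \text{in }\mathbb R^2\setminus\Omega .
\end{cases}
\]
With step $h=1/(n+1)$, the scheme of Hao, Zhang and Du \cite{HZD} produces the matrix of size $n^2$
\begin{equation}\label{matrix}
A_n=B_n+D_n(\mu),\qquad B_n=h^{-\alpha}T_n(t_\alpha),\qquad
t_\alpha(\theta)=\Big[4\sin^2\frac{\theta_1}2+4\sin^2\frac{\theta_2}2\Big]^{\alpha/2}.
\end{equation}
Here $T_n(t_\alpha)$ is the two-level Toeplitz matrix generated by $t_\alpha$, and $D_n(\mu)$ is the diagonal matrix of the grid values of $\mu$.

Sine transform preconditioners for $A_n$ were proposed in \cite{LCSS}. Adriani, Sormani, Tablino-Possio, Krause and Serra-Capizzano \cite{source} then proved, for $1<\alpha<2$ and bounded $\mu$, that the eigenvalues of $h^\alpha A_n$ are distributed as $t_\alpha$. Power singularities of $\mu$ are considered in \cite{AST}. These results rest on generalized locally Toeplitz theory and on non-Hermitian perturbation theorems \cite{BS,GS}, for which $h^\alpha D_n(\mu)$ is negligible. The wave number therefore disappears from the answer. Yet it alone moves the eigenvalues off the real axis, and their imaginary parts are the rates of gain or loss of the discrete modes. The field of values only places these rates between $\min\im\mu$ and $\max\im\mu$.

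Our question is how they are distributed in that interval. Put
\[
\mu_\Omega=\int_\Omega\mu,\qquad
\mathcal N_n(\eta)=\#\{j:\ |\im\lambda_j(A_n)-\im\mu_\Omega|>\eta\}.
\]
The answer has three parts.
\begin{itemize}
\item If $1<\alpha<2$ and $\mu$ is continuous, then $\mathcal N_n(\eta)=O(n^{3-\alpha}\log^3n)$ for every $\eta>0$. Moreover, $\lambda_j(A_n)-\lambda_j(B_n)\to\mu_\Omega$ in mean square, although a typical eigenvalue has size $n^\alpha$ (Theorem \ref{th:main}).
\item The exponent $3-\alpha$ cannot be lowered. Suppose that $\mu$ is Lipschitz and that $\im\mu$ is nonconstant and maximal along a whole vertical segment $\{\bar x\}\times[0,1]$. Add to $\mu$ any positive multiple of the smooth real random field \eqref{field}. Then $\mathcal N_n(\eta)=n^{3-\alpha+o(1)}$ almost surely, for small $\eta$ (Theorem \ref{th:sharp}).
\item If $0<\alpha<1$, $\mu$ is Lipschitz and the same field is added, then almost surely the imaginary parts are distributed as $\im\mu$ (Theorem \ref{th:small}).
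\end{itemize}

The closest earlier results come from semiclassical analysis. Sj\"ostrand \cite{Sj00} proved that most decay rates of a damped wave equation on a closed ergodic manifold are near the mean damping, and our similarity transformation is a matrix version of his averaging. Anantharaman \cite{An} bounded the number of exceptions from above in negative curvature, and stressed the difficulty of lower bounds. Hitrik and Sj\"ostrand \cite{HS} bounded the contribution of rational tori for analytic perturbations of integrable systems. Modes that follow a rational direction are also central in \cite{AL}. For Hermitian problems, most eigenfunctions are known to equidistribute in rational polygons \cite{MR}, on periodic graphs under a condition on the bands \cite{MS}, and for the nearest-neighbour matrix on a box \cite{CX}.

These results do not apply to \eqref{matrix}. The matrix $T_n(t_\alpha)$ is dense, its symbol is not smooth, its eigenvectors are unknown, and the domain has corners. To obtain the exponent $3-\alpha$ one must also resolve spectral windows of width $h^\alpha$, far narrower than the usual semiclassical width $h$. We use a Wiener--Hopf factor to convert the problem, near each side, into a five-point Dirichlet problem. The four local problems are then joined by a multiscale commutator identity whose coefficients vanish near the corners. The quotient that we factor is familiar in one dimension, from Kwa\'snicki \cite{Kw} and from the simple-loop method \cite{BBGM}. For the lower bounds, the idea that a small random potential controls the resolvent of a complex symmetric operator is taken from \cite{Sj09}; see \cite{Be} for a recent matrix result.

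Section \ref{sec:tools} collects the tools. Section \ref{sec:boundary} analyzes the Toeplitz part near the boundary. Section \ref{sec:avg} proves the averaging theorem, and Section \ref{sec:sharp} shows that its exponent and its threshold in $\alpha$ are sharp. Section \ref{sec:final} lists open problems.

\section{Spectral tools}\label{sec:tools}

\subsection{Notation and terminology}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_1$ for the trace norm and $\|\cdot\|_2$ for the Frobenius norm. Eigenvalues are counted with algebraic multiplicity and ordered by nondecreasing real part. The letters $c,C$ denote positive constants independent of $n\ge2$. We set
\[
s=\frac\alpha2,\quad M=n+1,\quad \Omega_n=\{1,\dots,n\}^2,\quad
L(\theta)=4\sin^2\frac{\theta_1}2+4\sin^2\frac{\theta_2}2,\quad t=L^s,\quad T=T_n(t),
\]
and $\sin\theta=(\sin\theta_1,\sin\theta_2)$. From now on $x=(x_1,x_2)$ is measured in grid units, so that $D_n(\mu)=\diag_{x\in\Omega_n}\mu(hx)$.

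Vectors on $\Omega_n$ are extended by zero to elements of $\ell^2(\mathbb Z^2)$. A function $a(x)$ acts on this space by multiplication. A periodic function $f(\theta)=\sum_k\hat f_ke^{\iu k\cdot\theta}$ acts as the \emph{multiplier} with matrix $[\hat f_{x-y}]$. Its norm is $\|f\|_\infty$, and its compression to $\Omega_n$ is $T_n(f)$. In particular $L$ is the five-point Laplacian. We have
\begin{equation}\label{HS}
\|af\|_2^2=\sum_x|a(x)|^2\cdot\frac1{4\pi^2}\int_{[-\pi,\pi]^2}|f|^2 .
\end{equation}
A multiplier has \emph{range} $\rho$ if $\hat f_k=0$ for $|k|>\rho$.

\subsection{Truncation of multipliers}

Fix an even function $\psi\in C^\infty(\mathbb R;[0,1])$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. For $\rho>0$ define the multiplier of range $\rho$
\begin{equation}\label{smooth}
f^{[\rho]}(\theta)=\sum_k\psi(2|k|/\rho)\hat f_ke^{\iu k\cdot\theta}
=\int_{\mathbb R^2}f(\theta-z/\rho)\,\mathcal K(z)\dd z .
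\end{equation}
Here $\mathcal K$ is a fixed even Schwartz function with integral $1$, all of whose higher moments vanish.

\begin{lemma}\label{l:trunc}
\begin{enumerate}
\item If $f\in C^j$, then $\|f-f^{[\rho]}\|_\infty\le C_j\rho^{-j}\|\nabla^jf\|_\infty$.
\item Let $\alpha>1$ and $\kappa>0$. Suppose that $\|f\|_\infty\le C_0$ and $\|f-f^{[\rho]}\|_\infty\le C_0(\rho\kappa)^{-\alpha}$ for $\rho\ge1/\kappa$. Then every bounded real Lipschitz function $a$ satisfies
\begin{equation}\label{comm}
\|[a,f]\|\le C\Lip(a)/\kappa,\qquad C=C(C_0,\alpha).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{prova}
The first item is Taylor's formula in \eqref{smooth}. If $g$ has range $\rho$, then $y\mapsto e^{\iu ya}ge^{-\iu ya}$ has exponential type at most $\rho\Lip(a)$ and has norm $\|g\|_\infty$ on $\mathbb R$. Bernstein's inequality gives $\|[a,g]\|\le\rho\Lip(a)\|g\|_\infty$. Apply this to each term of
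$f=f^{[1/\kappa]}+\sum_{j\ge0}(f^{[2^{j+1}/\kappa]}-f^{[2^j/\kappa]})$ and use $\sum_j2^{j(1-\alpha)}<\infty$.
\end{prova}

\subsection{Non-Hermitian perturbations}

\begin{lemma}\label{l:pert}
Let $H$ be a Hermitian matrix and let $Z$ be any matrix of the same size.
\begin{enumerate}
\item $\sum_j|\lambda_j(H+Z)-\lambda_j(H)|^2\le2\|Z\|_2^2$.
\item If $Z=N+R$ and $\|N\|\le\eta$, then at most $\|R\|_1/\eta$ eigenvalues of $H+Z$ satisfy $|\im\lambda|>2\eta$.
\end{enumerate}
\end{lemma}
\begin{prova}
The first item is Kahan's inequality \cite{Ka}. For the second, take an orthonormal basis in which $H+Z$ is triangular. The imaginary parts of the eigenvalues are the numbers $\im(N_{jj}+R_{jj})$, and $\sum_j|R_{jj}|\le\|R\|_1$.
\end{prova}

\section{The discretized problem near the boundary}\label{sec:boundary}

In this section and the next, $1<\alpha<2$. Let $E_j$ be the eigenvalues of $T$, with orthonormal eigenvectors $u_j$.

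\subsection{Global estimates}

\begin{lemma}\label{l:global}
We have $ch^\alpha\le E_j\le8^s$ for all $j$, and
\[
\sum_j\Big(\frac{h^\alpha}{E_j}\Big)^2\le Cn,\qquad
\sum_j\Big\|\frac{t-E_j}{t+E_j}\,u_j\Big\|^2\le Cn .
\]
\end{lemma}
\begin{prova}
The probability densities $(2\pi)^{-2}|\sum_xu_j(x)e^{\iu x\cdot\theta}|^2$ add up to the constant $n^2/(2\pi)^2$, and $E_j$ is the mean of $t$ for the $j$-th of them. Each gives mass less than $1/2$ to $\{|\theta|\le1/n\}$, which yields the bounds on $E_j$. Since $1/t$ is integrable, Jensen's inequality gives $\sum_jE_j^{-1}\le Cn^2$. The first sum is therefore $O(n^{2-\alpha})$.

For $y>0$ we have $(y-1)^2/(y+1)^2\le C(y-1-\log y)$. Taking $y=t/E_j$, we bound the second sum by a constant times
\begin{equation}\label{logdet}
\log\det T-\frac{n^2}{\pi^2}\int_{[0,\pi]^2}\log t .
\end{equation}
The discrete sine vectors diagonalize $T_n(L)$. Hadamard's inequality in this basis, together with the concavity of $y^s$, gives $\det T\le\prod_{k\in\Omega_n}L(\pi hk)^s$. The function $\log(L/8)$ is nonpositive and increases in each variable on $[0,\pi]^2$. Its integral over $[0,\pi]^2\setminus[\pi h,\pi]^2$ is $O(h)$. Hence
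\[
\sum_{k\in\Omega_n}\log\frac{L(\pi hk)}8\le\frac{M^2}{\pi^2}\int_{[\pi h,\pi]^2}\log\frac L8
\le\frac{n^2}{\pi^2}\int_{[0,\pi]^2}\log\frac L8+Cn ,
\]
and \eqref{logdet} is at most $Cn$.
\end{prova}

\subsection{The Wiener--Hopf factor}

Let $E$ be an eigenvalue of $T$. All constants below are independent of $E$. Put $\kappa=E^{1/\alpha}$ and $\omega=(L+\kappa^2)^{1/2}$, and write
\begin{equation}\label{q}
t-E=s\kappa^{\alpha-2}(L-\kappa^2)\,q,\qquad q=q_0(L/\kappa^2),\qquad q_0(y)=\frac{y^s-1}{s(y-1)} .
\end{equation}
The function $q$ is bounded above and below by positive multiples of $(\omega/\kappa)^{\alpha-2}$. In particular $q\le C$.

\begin{lemma}\label{l:WH}
There is a continuous multiplier $W$ with $|W|^2=q$ such that the Fourier coefficients of $W$ and $1/W$ vanish for $k_2<0$. For $F\in\{W,1/W\}$ and $\rho\ge1/\kappa$ we have, pointwise,
\begin{equation}\label{tail}
|F-F^{[\rho]}|\le C\,|F|\,\frac\kappa\omega\,(\rho\kappa)^{-\alpha}.
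\end{equation}
In particular, \eqref{comm} holds for $W$, $\overline W$ and $q$.
\end{lemma}
\begin{prova}
The function $-q_0'/q_0$ is holomorphic off $(-\infty,0]$. It is $O(|y|^{-1})$ at infinity and $O(|y|^{s-1})$ at zero. Cauchy's formula, followed by integration from $y=1$, gives
\[
-\log q_0(y)=\int_0^\infty\log\frac{\xi+y}{\xi+1}\,\varpi(\xi)\dd\xi,\qquad
\varpi(\xi)=\frac{s\sin\pi s}{\pi}\,\frac{\xi^{s-1}}{1-2\xi^s\cos\pi s+\xi^{2s}} .
\]
Note that $0<\varpi(\xi)\le C\min(\xi^{s-1},\xi^{-s-1})$. Define
\[
\gamma=\Big(\kappa^2\xi+4\sin^2\frac{\theta_1}2\Big)^{1/2},\qquad
\beta^{\pm1}=\frac{\sqrt{\gamma^2+4}\pm\gamma}2,\qquad
g_\xi(\theta)=\beta-\beta^{-1}e^{\iu\theta_2}.
\]
Then $\beta>1$ and $|g_\xi|^2=\kappa^2\xi+L$. With the principal logarithm, set
\[
W=e^{-\Phi},\qquad \Phi=\int_0^\infty\log\frac{g_\xi}{\kappa\sqrt{1+\xi}}\,\varpi(\xi)\dd\xi .
\]
The integral converges uniformly in $\theta$, and $|W|^2=q$. Only nonnegative powers of $e^{\iu\theta_2}$ occur in $\log g_\xi$, hence also in $\Phi$ and $e^{\pm\Phi}$.

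The inequalities $|\partial_1\gamma|\le1$, $|\partial_1^2\gamma|\le2/\gamma$ and $\beta\ge\gamma\ge\kappa\sqrt\xi$ give $|\nabla g_\xi|\le C$ and $|\nabla^2g_\xi|\le C/(\kappa\sqrt\xi)$. Moreover $|g_\xi|\ge\kappa\sqrt\xi$ and $|g_\xi|^{-1}\le(1+\xi^{-1/2})/\omega$. Therefore
\[
|\nabla\log g_\xi|\le C\,\frac{1+\xi^{-1/2}}{\omega},\qquad
|\nabla^2\log g_\xi|\le C\,\frac{1+\xi^{-1/2}}{\omega\,\kappa\sqrt\xi}.
\]
Since $s>1/2$, integration in $\xi$ yields $|\nabla\Phi|\le C/\omega$.

Let $|z|=y\kappa$. The function $\omega$ is $1$-Lipschitz and at least $\kappa$, so $\omega(\theta+z)/\omega(\theta)$ lies between $(1+y)^{-1}$ and $1+y$. For $y\le1$, splitting the integral at $\xi=y^2$ and $\xi=1$ gives
\[
|\nabla\Phi(\theta+z)-\nabla\Phi(\theta)|
\le\frac C{\omega(\theta)}\int_0^\infty(1+\xi^{-1/2})\min(1,y\xi^{-1/2})\,\varpi(\xi)\dd\xi
\le\frac{Cy^{\alpha-1}}{\omega(\theta)} .
\]
Recall that $|F|$ is comparable to $(\omega/\kappa)^{\pm(1-s)}$. Using the last estimate for $y\le1$, and $|\nabla F|\le C|F|/\omega$ for $y\ge1$, we obtain
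$|\nabla F(\theta+z)-\nabla F(\theta)|\le C(y^{\alpha-1}+y^2)|F(\theta)|/\omega(\theta)$. Hence
\[
|F(\theta+z)+F(\theta-z)-2F(\theta)|\le C(y^\alpha+y^3)\,|F(\theta)|\,\kappa/\omega(\theta).
\]
As $\mathcal K$ is even, \eqref{tail} follows from \eqref{smooth}. The last assertion follows from Lemma \ref{l:trunc}, by taking adjoints and products.
\end{prova}

\subsection{Reduction to a local Dirichlet problem}

Fix $w>0$. A \emph{quasimode} at energy $E$ is a unit vector $u$ on $\Omega_n$ with $\|(T-E)u\|\le wh^\alpha$. Constants may now depend on $w$.

Index the sides of $[0,M]^2$ by $\nu$. Let $\mathcal R_\nu$ be the reflection in the line containing side $\nu$, and let $\mathbb H_\nu$ be the open half-plane bounded by this line that contains $\Omega_n$. The \emph{doubled square} is the union of $[0,M]^2$ and its image under $\mathcal R_\nu$. Let $d_\nu(x)$ be the distance from $x$ to its complement. For the bottom side put $W_\nu=W$. For the other sides, define $W_\nu$ by the symmetries of the square. In all cases $|W_\nu|^2=q$.

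\begin{lemma}\label{l:local}
Let $u$ be a quasimode at energy $E$. Then $v_\nu=W_\nu u$ is supported in $\mathbb H_\nu$, and its odd extension $\tilde v_\nu=v_\nu-\mathcal R_\nu v_\nu$ satisfies
\[
\|\mathbf 1_{\{d_\nu>\rho\}}(L-\kappa^2)\tilde v_\nu\|\le C\rho^{-\alpha},\qquad 1/\kappa\le\rho\le M .
\]
\end{lemma}
\begin{prova}
Consider the bottom side. The claim on the support follows from Lemma \ref{l:WH}. The vector $(L-\kappa^2)\tilde v_\nu$ is odd and equals $(L-\kappa^2)v_\nu$ on $\mathbb H_\nu$. It is thus enough to test the latter against a unit vector $g$ supported in $\Omega_n\cap\{d_\nu>\rho\}$. With $F=1/W$, \eqref{q} gives
\[
\langle g,(L-\kappa^2)v_\nu\rangle=s^{-1}\kappa^{2-\alpha}\langle Fg,(t-E)u\rangle .
\]
The vector $F^{[\rho]}g$ is supported in $\Omega_n$, so
\[
|\langle F^{[\rho]}g,(t-E)u\rangle|\le C\|F\|_\infty h^\alpha\le C\kappa^{s-1}h^\alpha .
\]
Next, $\langle u,(t+E)u\rangle\le2E+wh^\alpha\le C\kappa^\alpha$ by Lemma \ref{l:global}. Since $|t-E|\le t+E\le2\omega^\alpha$, \eqref{tail} gives
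\[
|\langle(F-F^{[\rho]})g,(t-E)u\rangle|\le C\kappa^s\|\omega^s(F-F^{[\rho]})\|_\infty
\le C\kappa^{2s}(\rho\kappa)^{-\alpha}=C\rho^{-\alpha}.
\]
We conclude because $\kappa\le\sqrt8$, $2-\alpha+s-1=1-s>0$ and $h\le1/\rho$.
\end{prova}

\section{Averaging of the wave number}\label{sec:avg}

\subsection{Equidistribution of quasimodes}

Fix nonnegative integers $m_1,m_2$, not both zero, and put $m^\pm=(m_1,\pm m_2)$. We first treat the diagonal matrix
\[
D_m=\cos(\pi hm_1x_1)\cos(\pi hm_2x_2)=\frac12\sum_\pm\cos(\pi h\,m^\pm\!\cdot x).
\]
The function $p^\pm(\theta)=m^\pm\cdot\sin\theta$ measures how fast a wave of frequency $\theta$ crosses the lines $m^\pm\cdot x=\text{const}$. We decompose according to its size. Given $K\ge1$, let $\delta_0=Kh^{\alpha-1}$. For $\delta=2^j\delta_0$ with $j\ge1$, let
\[
\chi^\pm_\delta=\psi(p^\pm/\delta)-\psi(2p^\pm/\delta),\qquad
r=r_\delta=\frac{M^{2-\alpha}}\delta,\qquad
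\Theta_\delta(x)=\psi\Big(\frac{\dist(x,\Sigma)}r\Big).
\]
Here $\Sigma$ is the set of $x\in[-M,2M]^2$ for which one of $hx_1$, $hx_2$, $h\,m^+\!\cdot x$, $h\,m^-\!\cdot x$ is an integer. We keep only the $O(\log n)$ values of $\delta$ with $\chi_\delta^\pm\not\equiv0$. They satisfy $\delta\le C$ and $cM^{2-\alpha}\le r\le M$.

\begin{prop}\label{p:quasi}
There is $C=C(\alpha,m,w)$ such that, for every $K\ge1$ and all large $n$, every quasimode $u$ at energy $E$ satisfies
\begin{equation}\label{quasi}
|\langle u,D_mu\rangle|\le C\Big(K^{\alpha-2}+\Big\|\frac{t-E}{t+E}\,u\Big\|
+\sum_\pm\|\psi(p^\pm/\delta_0)u\|+\sum_{\pm,\delta}\|\Theta_\delta\chi_\delta^\pm u\|\Big).
\end{equation}
\end{prop}
\begin{prova}
\emph{Step 1: reduction to one scale.}
Let $\Psi=\psi(L/\kappa^2)$. On its support $|\sin\theta|\le\sqrt2\kappa$, and $|\nabla^j\Psi|\le C_j\kappa^{-j}$. Thus \eqref{comm} holds for $\Psi$. The multiplier $1-\Psi q$ is a fixed bounded function of $L/\kappa^2$, which is smooth near $1$ and vanishes there. Hence $|1-\Psi q|\le C|t-E|/(t+E)$. We also have
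\[
1=(1-\Psi q)+\psi(p^\pm/\delta_0)\Psi q+\sum_\delta\chi^\pm_\delta\Psi q,
\qquad \frac{r^{1-\alpha}}\delta=(2^jK)^{\alpha-2}.
\]
Since $\alpha<2$, it suffices to prove for each $\delta$ that
\begin{equation}\label{scale}
\Big|\sum_\pm\langle u,\cos(\pi h\,m^\pm\!\cdot x)\,\chi_\delta^\pm\Psi q\,u\rangle\Big|\le C\mathcal E,
\qquad \mathcal E=\frac{r^{1-\alpha}}\delta+\sum_\pm\|\Theta_\delta\chi^\pm_\delta u\| .
\end{equation}
We may assume $\delta\le C\kappa$, since otherwise $\chi^\pm_\delta\Psi=0$. Then
\begin{equation}\label{small}
\frac1{r\kappa}\le\frac C{r\delta}=Ch^{2-\alpha}\le C\mathcal E .
\end{equation}
As $\Lip(\Theta_\delta)\le C/r$, \eqref{comm} and \eqref{small} imply
\begin{equation}\label{layer}
\|\Theta_\delta\chi^\pm_\delta\Psi W_\nu u\|+\|\Theta_\delta\chi^\pm_\delta\Psi q\,u\|\le C\mathcal E .
\end{equation}

\emph{Step 2: an auxiliary operator for each side.} Define
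\[
\phi^\pm=\frac{\chi_\delta^\pm\Psi}{p^\pm},\qquad
S(y)=\frac{\sin\pi y}\pi\Big[1-\psi\Big(\frac{M\sin\pi y}r\Big)\Big],\qquad
a^\pm(x)=M\,S(h\,m^\pm\!\cdot x).
\]
We have $|\nabla^j\phi^\pm|\le C_j\delta^{-1-j}$, and $r\delta$ is a positive power of $M$. By Lemma \ref{l:trunc}, for any fixed $c>0$, the multipliers $\phi^\pm$ and $\phi^\pm\sin\theta_i$ have range $cr$ up to errors $O(n^{-10})$ in norm. By \eqref{small}, such errors are absorbed in $\mathcal E$ below.

Let $d_0(x)$ be the distance to the four corners of $[0,M]^2$. At a corner, $h\,m^\pm\cdot x$ is an integer. Therefore $|a^\pm|\le Cd_0$, and $a^\pm=0$ where $d_0\le cr$. Also $|\nabla a^\pm|\le C$ and $|\nabla^2a^\pm|\le C/r$.

On $[0,M]^2$ without its corners, choose a smooth partition of unity $\sum_\nu\vartheta_\nu=1$ such that $|\nabla^j\vartheta_\nu|\le C_jd_0^{-j}$, and such that $\vartheta_\nu(x)=0$ when $x$ is within $cd_0(x)$ of a side other than $\nu$. It is obtained by rescaling a fixed partition on the unit square that depends only on the polar angle near each corner. Note that $\vartheta_\nu=1$ within $cd_0$ of side $\nu$. Extend $\vartheta_\nu$ evenly to the doubled square, and by zero outside it. The functions $a^\pm_\nu=\vartheta_\nu a^\pm$ are smooth on $\mathbb R^2$ and, for some $c_0\in(0,1)$,
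\begin{equation}\label{a}
|a_\nu^\pm|\le Cd_\nu,\qquad a_\nu^\pm=0\ \text{ where }d_\nu\le c_0r,\qquad
|\nabla a^\pm_\nu|\le C,\qquad|\nabla^2a^\pm_\nu|\le C/r .
\end{equation}
Moreover, $\nabla a_\nu^\pm=\nabla a^\pm$ at the points of the doubled square within $c_0r$ of side $\nu$. Put
\[
G_\nu=\sum_\pm a_\nu^\pm\,\phi^\pm,\qquad V_\nu=\sum_\pm\nabla a_\nu^\pm\cdot\sin\theta\;\phi^\pm .
\]
The function $S$ is odd and $2$-periodic. Hence reflection in a horizontal side sends $(a^\pm,\phi^\pm)$ to $(a^\mp,\phi^\mp)$, and reflection in a vertical side sends it to $(-a^\mp,-\phi^\mp)$. It follows that $G_\nu$ and $V_\nu$ commute with $\mathcal R_\nu$. Finally,
\begin{equation}\label{bracket}
\nabla a^\pm\cdot\sin\theta\;\phi^\pm=S'(h\,m^\pm\!\cdot x)\,\chi^\pm_\delta\Psi .
\end{equation}

\emph{Step 3: the commutator identity.}
Let $f=(L-\kappa^2)\tilde v_\nu$. Both $\tilde v_\nu$ and $f$ have bounded norm, and
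\[
\langle\tilde v_\nu,[L,G_\nu]\tilde v_\nu\rangle=\langle f,G_\nu\tilde v_\nu\rangle-\langle\tilde v_\nu,G_\nu f\rangle .
\]
Split $\{a_\nu^\pm\ne0\}$ into the regions $\rho<d_\nu\le2\rho$, with $\rho=2^ic_0r$ and $i\ge0$. By \eqref{small}, $\rho/2\ge1/\kappa$ for large $n$. On one region, Lemma \ref{l:local} and \eqref{a} bound the norm of $a^\pm_\nu f$ by $C\rho^{1-\alpha}$. Replacing $\phi^\pm$ by a multiplier of range $c_0r/2$, they also bound the norm of $a_\nu^\pm\phi^\pm f$ by $C\rho^{1-\alpha}/\delta$. Since $\alpha>1$, summation over $\rho$ shows that the right-hand side is $O(r^{1-\alpha}/\delta)$.

By Taylor's formula, $[L,a]=2\iu\,\nabla a\cdot\sin\theta+O(\|\nabla^2a\|_\infty)$ in operator norm. Thus $[L,G_\nu]=2\iu V_\nu+O(1/(r\delta))$. Because $V_\nu$ commutes with $\mathcal R_\nu$, we obtain
\begin{equation}\label{virial}
\langle v_\nu,V_\nu v_\nu\rangle-\langle\mathcal R_\nu v_\nu,V_\nu v_\nu\rangle
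=\tfrac12\langle\tilde v_\nu,V_\nu\tilde v_\nu\rangle=O(\mathcal E).
\end{equation}
The vectors $v_\nu$ and $\mathcal R_\nu v_\nu$ lie in opposite half-planes. Up to a negligible error, only points of the doubled square within $c_0r$ of side $\nu$ contribute to the second inner product. At these points $\Theta_\delta=1$ and $\nabla a^\pm_\nu=\nabla a^\pm$. By \eqref{bracket} and \eqref{layer}, that inner product is $O(\mathcal E)$. Hence \eqref{virial} gives $\langle v_\nu,V_\nu v_\nu\rangle=O(\mathcal E)$.

\emph{Step 4: adding the four sides.}
We move $\overline W_\nu$ across $\nabla a_\nu^\pm$. By \eqref{comm}, \eqref{a} and $|\phi^\pm\sin\theta|\le C\kappa/\delta$,
\[
\langle v_\nu,V_\nu v_\nu\rangle=\langle u,\overline W_\nu V_\nu W_\nu u\rangle
=\langle u,V_\nu q\,u\rangle+O\Big(\frac1{r\kappa}\cdot\frac\kappa\delta\Big).
\]
The phase of $W_\nu$, which depends on the side, has cancelled. The vector $u$ is supported in $\Omega_n$, where $\sum_\nu\nabla a_\nu^\pm=\nabla a^\pm$. Summing over $\nu$ and using \eqref{bracket}, we find
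\[
\sum_\pm\langle u,S'(h\,m^\pm\!\cdot x)\,\chi_\delta^\pm\Psi q\,u\rangle=O(\mathcal E).
\]
On $\Omega_n$ we have $|S'(h\,m^\pm\cdot x)-\cos(\pi h\,m^\pm\cdot x)|\le C\Theta_\delta(x)$. Thus \eqref{layer} yields \eqref{scale}.
\end{prova}

The last three terms in \eqref{quasi} are large only on a subspace of small dimension, which we now estimate.

\begin{prop}\label{p:pinch}
Let $\mu$ be continuous with $\mu_\Omega=0$, and let $w,\eta>0$. Partition $\mathbb R$ into intervals $I$ of length $w$, and let $\Pi_I$ be the corresponding spectral projections of $B_n$. Then
\[
\sum_I\Pi_ID_n(\mu)\Pi_I=N+R,\qquad\|N\|\le\eta,\qquad\|R\|_1\le Cn^{3-\alpha}\log^3n,
\]
with $C=C(\alpha,\mu,w,\eta)$.
\end{prop}
\begin{prova}
Cosine polynomials are dense in $C(\Omega)$, and the mean of such a polynomial is its constant term. It therefore suffices to treat $D_m$, for large $n$. Choose $K$ so that $CK^{\alpha-2}\le\eta/2$ in \eqref{quasi}.

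For each $I$ with $\Pi_I\ne0$, choose an eigenvalue $E_I$ of $T$ in $h^\alpha I$. Every unit vector $u$ in the range of $\Pi_I$ is a quasimode at energy $E_I$. By \eqref{quasi} and the Cauchy--Schwarz inequality,
$|\langle u,D_mu\rangle|\le\eta/2+\langle u,Z_Iu\rangle^{1/2}$, where $Z_I\ge0$ is defined on this range by
\[
\langle u,Z_Iu\rangle=C\Big\|\frac{t-E_I}{t+E_I}u\Big\|^2+C\sum_\pm\|\psi(p^\pm/\delta_0)u\|^2
+C\log n\sum_{\pm,\delta}\|\Theta_\delta\chi_\delta^\pm u\|^2 .
\]
We compute $\sum_I\tr Z_I$ in the basis $u_j$. If $E_j\in h^\alpha I$, replacing $E_I$ by $E_j$ changes the first multiplier by at most $|\log(E_I/E_j)|\le Ch^\alpha/E_j$. By Lemma \ref{l:global}, the first term contributes $O(n)$.

For uniformly distributed $\theta$, the law of $p^\pm$ is an arcsine law or a convolution of two such laws. Its density has at most a logarithmic singularity at $0$. Hence $\{|p^\pm|\le2\delta\}$ has measure at most $C\delta\log n$ for $\delta\ge\delta_0$. The support of $\Theta_\delta$ contains at most $CMr$ lattice points. By \eqref{HS},
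\[
\sum_j\|\psi(p^\pm/\delta_0)u_j\|^2\le Cn^2\delta_0\log n,\qquad
\sum_j\|\Theta_\delta\chi^\pm_\delta u_j\|^2\le CMr\delta\log n .
\]
Both are $O(n^{3-\alpha}\log n)$, and so $\sum_I\tr Z_I\le Cn^{3-\alpha}\log^3n$.

The spectral subspace $\{Z_I\le\eta^2/4\}$ has codimension at most $4\eta^{-2}\tr Z_I$, and its unit vectors satisfy $|\langle u,D_mu\rangle|\le\eta$. By the minimax principle, at most $8\eta^{-2}\tr Z_I$ eigenvalues of $\Pi_ID_m\Pi_I$ exceed $\eta$ in modulus. None exceeds $1$. We assign these eigenvalues to $R$ and the others to $N$.
\end{prova}

\subsection{Eigenvalue analysis}

\begin{theorem}\label{th:main}
Let $1<\alpha<2$. If $\mu:\Omega\to\mathbb C$ is continuous and $\eta>0$, there is $C=C(\alpha,\mu,\eta)$ such that the following hold.
\begin{itemize}
\item[\bf a1.] There are invertible matrices $Y_n$, with $\|Y_n-I\|\le\eta$, such that
\[
Y_nA_nY_n^{-1}=B_n+\mu_\Omega I+N_n+R_n,
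\]
where $\|N_n\|\le\eta$, $\|R_n\|\le C$ and $\|R_n\|_1\le Cn^{3-\alpha}\log^3n$.
\item[\bf a2.] $\mathcal N_n(\eta)\le Cn^{3-\alpha}\log^3n$.
\end{itemize}
If $\mu$ is only bounded and Riemann-integrable, then
\begin{itemize}
\item[\bf a3.] $\displaystyle\lim_{n\to\infty}\frac1{n^2}\sum_{j=1}^{n^2}|\lambda_j(A_n)-\lambda_j(B_n)-\mu_\Omega|^2=0$.
\end{itemize}
\end{theorem}
\begin{prova}
We may assume $\mu_\Omega=0$ and $\eta\le1/2$. Write $D=D_n(\mu)$. In the basis $u_j$, with $y_{ij}=(\lambda_i(B_n)-\lambda_j(B_n))/w$, define
\[
D'_{ij}=\psi(y_{ij})D_{ij},\qquad X_{ij}=\frac{1-\psi(y_{ij})}{w\,y_{ij}}\,D_{ij},
\]
where the quotient is $0$ if $y_{ij}=0$. Then $[B_n,X]=D-D'$. The functions $\psi(y)$ and $(1-\psi(y))/y$ belong to $H^1(\mathbb R)$, so they are Fourier transforms of integrable functions. Entrywise multiplication by either of them is thus an integral of conjugations by the unitary group of $B_n$. It is bounded by an absolute constant in both the spectral and the trace norm. In particular $\|X\|\le C\|D\|/w$. For large $w$ the matrix $Y_n=I+X$ is invertible, and
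\[
Y_n(B_n+D)Y_n^{-1}=B_n+(D'+XD)Y_n^{-1}.
\]
Fix $w$ so that $\|X\|\le\eta$ and $\|XDY_n^{-1}\|\le\eta/2$.

Partition $\mathbb R$ into intervals of length $2w$. The matrix $D'$ depends only on the block tridiagonal part of $D$ for this partition. That part equals $D_1+D_2-D_0$. Here $D_0$ is the block diagonal part, and $D_1,D_2$ are the block diagonal parts for the two partitions obtained by merging consecutive intervals in pairs. Apply Proposition \ref{p:pinch} to these three matrices, with a sufficiently small tolerance. It follows that $D'$ is the sum of a matrix of norm at most $\eta/4$ and a matrix of trace norm $O(n^{3-\alpha}\log^3n)$. Since $\|Y_n^{-1}\|\le2$ and $\|D'\|\le C$, this proves {\bf a1}.

Item {\bf a2} follows from {\bf a1}, with $\eta/2$ in place of $\eta$, and Lemma \ref{l:pert}.

For {\bf a3}, choose a continuous $\mu'$ of mean zero with $\|\mu-\mu'\|_{L^2}\le\eta$. By Riemann integrability, $\|D_n(\mu-\mu')\|_2\le(\eta+o(1))n$. Apply {\bf a1} to $\mu'$, and note that $\|R_n\|_2^2\le\|R_n\|\|R_n\|_1=o(n^2)$. We get $\|Y_nA_nY_n^{-1}-B_n\|_2\le(4\eta+o(1))n$. Kahan's inequality concludes the proof, because $\eta$ is arbitrary.
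\end{prova}

\begin{remark}\rm
One of the test functions in \cite{source} is $\mu(x,y)=e^{\iu(x+4y)}$, for which $\im\mu$ takes every value in $[-1,1]$. By {\bf a2}, the imaginary parts of the eigenvalues of $A_n$ nevertheless cluster at the single number $\sin\frac12\,\sin2\,\sin\frac52\approx0.261$. The experiments in \cite{source} shift the preconditioner by the grid average of $\mu$. By {\bf a3}, the limit of that average is the only constant shift of $B_n$ that reproduces the spectrum of $A_n$ in mean square.
\end{remark}

\section{Sharpness of the averaging theorem}\label{sec:sharp}

Approximate eigenvectors of a non-normal matrix need not be close to true ones. We remove this obstacle by a real perturbation of $\mu$ that is smooth and independent of $n$. Let $\gamma_k$ be independent real standard Gaussian variables, and set
\begin{equation}\label{field}
\varphi(x,y)=\sum_{k_1,k_2\ge1}\gamma_k\,e^{-\log^2|k|}\sin(\pi k_1x)\sin(\pi k_2y),\qquad(x,y)\in\Omega .
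\end{equation}
Almost surely $\varphi\in C^\infty(\Omega)$. Throughout this section, $\mu_0:\Omega\to\mathbb C$ is Lipschitz, $\epsilon>0$ is arbitrary but fixed, and
\[
\mu=\mu_0+\epsilon\varphi,\qquad b=\im\mu=\im\mu_0,\qquad\tau=\lceil\log^3n\rceil .
\]

\subsection{From growth of solutions to eigenvalues}

\begin{lemma}\label{l:random}
Let $0<\alpha<2$. Almost surely, the following holds for every $\eta>0$, all large $n$ and all $y\in[-n,n]$. If $e^{-\iu\tau(A_n-\iu y)}$ has $k$ singular values that are at least $1/n$, then $A_n$ has at least $k$ eigenvalues with $\im\lambda>y-\eta$.
\end{lemma}
\begin{prova}
The grid samples of the sine products with $k\in\Omega_n$ are orthogonal and have norm $M/2$. The covariance of the grid values of $\epsilon\varphi$ is therefore at least $\sigma^2I$, where $\sigma=\epsilon e^{-\log^2(2n)}$. For fixed $z\in\mathbb C$, it follows that $A_n-z$ has the law of $Z+\sigma\diag(g_i)$, where $Z=Z^T$ and the $g_i$ are standard Gaussians, independent of each other and of $Z$. Almost surely all principal submatrices of this matrix are invertible. Let $G$ be its inverse, and let $G^{(i)}$ be the inverse after row and column $i$ are deleted.

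We use a fractional moment, as in \cite{AM}. By the Schur complement formula, $G_{ii}=(\sigma g_i+\zeta)^{-1}$ with $\zeta$ independent of $g_i$. Hence $\mathbb E|G_{ii}|^{1/2}\le C\sigma^{-1/2}$, and the same bound holds for $G_{jj}^{(i)}$. Symmetry gives $G_{ij}^2=G_{ii}(G_{jj}-G_{jj}^{(i)})$ for $i\ne j$, so $|G_{ij}|\le|G_{ii}|+|G_{jj}|+|G^{(i)}_{jj}|$. Summing over all entries, we get
\[
\mathbb E\|(A_n-z)^{-1}\|^{1/2}\le Cn^4\sigma^{-1/2}.
\]
By Markov's inequality and the Borel--Cantelli lemma, almost surely the area integral of $\|(A_n-z)^{-1}\|^{1/2}$ over $|z|\le n^3$ is at most $n^{12}\sigma^{-1/2}$ for large $n$. The integrand is subharmonic off the spectrum. Hence, for large $n$,
\[
\|(A_n-z)^{-1}\|\le e^{2\log^2n}\qquad\text{if }|z|\le n^3-1\text{ and }\min_j|z-\lambda_j(A_n)|\ge n^{-3}.
\]

Choose $y'\in(y-\eta,y-\eta/2)$ at distance at least $n^{-3}$ from all $\im\lambda_j(A_n)$. Let $P$ be the Riesz projection for the eigenvalues below the line $\im z=y'$. Integration over a rectangle of perimeter $O(n^2)$, with its top side on this line, gives
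\[
\|e^{-\iu\tau(A_n-\iu y)}P\|\le Cn^2e^{2\log^2n-\tau\eta/2}<1/n .
\]
Thus $k\le\operatorname{rank}(I-P)$.
\end{prova}

\subsection{The case $1<\alpha<2$}

\begin{theorem}\label{th:sharp}
Let $1<\alpha<2$ and $\mu=\mu_0+\epsilon\varphi$, with $\mu_0$ Lipschitz. Suppose that $b=\im\mu_0$ is nonconstant and equals its maximum $b^*$ on a segment $\{\bar x\}\times[0,1]$. Almost surely there is $c>0$ such that, for every $\eta>0$ and all large $n$,
\[
\#\{j:\ \im\lambda_j(A_n)>b^*-\eta\}\ge c\,n^{3-\alpha}\log^{-9}n .
\]
Consequently, for $0<\eta<b^*-\im\mu_\Omega$, we have $\displaystyle\lim_{n\to\infty}\frac{\log\mathcal N_n(\eta)}{\log n}=3-\alpha$.
\end{theorem}
\begin{prova}
Fix a smooth realization for which Lemma \ref{l:random} holds. Let $\varrho=c_1/\tau$, where $c_1$ is a small constant to be chosen, and put
\[
l=\lfloor\varrho n\rfloor,\qquad J=\lfloor\varrho^3n^{2-\alpha}\rfloor .
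\]
Choose $\{x_*+1,\dots,x_*+l\}\subset\{1,\dots,n\}$ so that $|hx_1-\bar x|\le2\varrho$ on this set. For $1\le j\le J$, let $f_j\in\ell^2(\mathbb Z)$ be the unit vector supported on this set and proportional there to
\[
\sin^2\big(\pi(x_1-x_*)/l\big)\,e^{6\pi\iu jx_1/l}.
\]
These vectors are orthonormal, because $\sin^4(\pi x_1/l)$ contains only the frequencies $2\pi k/l$ with $|k|\le2$, and $3J+2<l$. Let $Q_1$ be the orthogonal projection onto their span. Then $Q=Q_1\otimes I_n$ has rank $nJ$.

Let $L_1$ be the multiplier $4\sin^2(\theta_1/2)$ on $\ell^2(\mathbb Z)$. The $\sin^2$ envelope, extended by zero, has first differences $O(1/l)$ and second differences $O(1/l^2)$. Hence $\|(L_1-4\sin^2(3\pi j/l))f_j\|\le Cj/l^2$, and so $\|[L_1,Q_1]\|_1\le CJ^2/l^2$. The formula $y^s=\frac{\sin\pi s}\pi\int_0^\infty\xi^s\big(\xi^{-1}-(\xi+y)^{-1}\big)\dd\xi$ gives
\[
\|[(L_1+\lambda)^s,Q_1]\|_1\le s\lambda^{s-1}\|[L_1,Q_1]\|_1,\qquad\lambda>0 .
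\]
Now $T$ is the mean over $\theta_2$ of tensor products of two factors. The first is the compression of $(L_1+4\sin^2(\theta_2/2))^s$ to $\{1,\dots,n\}$, and the second is a rank-one matrix of norm $n$. Since $|\theta_2|^{\alpha-2}$ is integrable,
\[
\|[B_n,Q]\|_1\le Cn^{\alpha+1}J^2/l^2\le C\varrho\,nJ .
\]

Let $H$ be the Hermitian matrix $B_n+\diag\re\mu(\bar x,hx_2)$. Its second summand commutes with $Q$. On the support of $Q$ we have $|\mu(hx)-\re\mu(\bar x,hx_2)-\iu b^*|\le C\varrho$. Therefore
\[
\|(A_n-\iu b^*)Q-QH\|_1\le C\varrho\,nJ .
\]
Because $b\le b^*$, the semigroup generated by $-\iu(A_n-\iu b^*)$ is contractive. With $U=e^{-\iu\tau(A_n-\iu b^*)}$ and $c_1$ small, Duhamel's formula gives
\[
\|UQ-Qe^{-\iu\tau H}\|_1\le C\tau\varrho\,nJ\le nJ/4 .
\]
Thus $\|UQ\|_1\ge3nJ/4$. If exactly $k$ singular values of $U$ are at least $1/n$, then $\|UQ\|_1\le k+J$. Hence $k\ge nJ/2$, and Lemma \ref{l:random} gives the lower bound. The limit follows by combining it with {\bf a2}.
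\end{prova}

\subsection{The case $0<\alpha<1$}

\begin{theorem}\label{th:small}
Let $0<\alpha<1$ and $\mu=\mu_0+\epsilon\varphi$, with $\mu_0$ Lipschitz. Almost surely, for every $F\in C(\mathbb R)$,
\[
\lim_{n\to\infty}\frac1{n^2}\sum_{j=1}^{n^2}F(\im\lambda_j(A_n))=\int_\Omega F(\im\mu).
\]
\end{theorem}
\begin{prova}
Fix a realization as before, and let $y_0\in\mathbb R$, $\eta>0$ and $\varrho=\tau^{-2}$. By averaging over $y$, we can choose $y\in[y_0,y_0+\eta]$ such that $|b-y|<\varrho$ at no more than $2n^2\varrho/\eta$ grid points. Let $\Gamma=D_n(b)-yI$. Since $b$ is Lipschitz and $\nabla t\in L^2$,
\[
\|[B_n,\Gamma]\|_2^2\le Ch^{2-2\alpha}n^2\sum_k|k|^2|\hat t_k|^2\le Cn^{2\alpha}.
\]
Every Hermitian matrix $X$ satisfies $X\ge-\varrho^2I-\varrho^{-2}X^2$. It follows that
\[
2\Gamma^2+\iu[B_n,\Gamma]\ge\varrho^2I-Z,\qquad Z\ge0,\qquad\tr Z\le C(n^2\varrho^3+n^{2\alpha}\varrho^{-2}).
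\]

Put $U_\xi=e^{-\iu\xi(A_n-\iu y)}$. Then $\|U_\xi^{\pm1}\|\le C$ for $0\le\xi\le1$, and
\[
\frac{\mathrm d}{\mathrm d\xi}\,U_\xi^*\Gamma U_\xi=U_\xi^*\big(2\Gamma^2+\iu[B_n,\Gamma]\big)U_\xi .
\]
Integration gives $U_1^*\Gamma U_1-\Gamma\ge2c\varrho^2I-Z'$, with $Z'\ge0$ and $\tr Z'\le C\tr Z$. Hence
\[
\langle U_1u,\Gamma U_1u\rangle\ge\langle u,\Gamma u\rangle+c\varrho^2\|u\|^2
\]
on a subspace $\mathcal V$ of codimension $O(n^2\varrho+n^{2\alpha}\varrho^{-4})$. Since $\alpha<1$, this codimension is $o(n^2/\tau)$.

Consider the vectors $u$ supported in $\{b>y\}$ for which $U_ju\in\mathcal V$ for all integers $0\le j<\tau$. They form a space of dimension at least $\#\{x\in\Omega_n:b(hx)>y\}-o(n^2)$. They satisfy $\langle U_\tau u,\Gamma U_\tau u\rangle\ge c\varrho^2\|u\|^2$, so $\|U_\tau u\|\ge\|u\|/n$ for large $n$. By Lemma \ref{l:random},
\[
\#\{j:\im\lambda_j(A_n)>y_0-\eta\}\ge\#\{x\in\Omega_n:b(hx)>y_0+\eta\}-o(n^2).
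\]
All the imaginary parts lie in $[\min b,\max b]$. As $y_0$ and $\eta$ are arbitrary, every weak limit of their empirical distributions stochastically dominates the distribution of $b$. The two have the same mean, because $\im\tr A_n=\tr D_n(b)$. They are therefore equal.
\end{prova}

\begin{remark}\rm
The smooth wave number $\mu(x,y)=\iu x+\epsilon\varphi(x,y)$ displays both regimes, almost surely. For $0<\alpha<1$ the imaginary parts are asymptotically uniform on $[0,1]$. For $1<\alpha<2$ they cluster at $1/2$, while $n^{3-\alpha+o(1)}$ of them lie in any small fixed neighbourhood of $1$.
\end{remark}

\section{Conclusions}\label{sec:final}

For $1<\alpha<2$, a continuous wave number acts on the bulk of the spectrum of \eqref{matrix} through its mean. The number of imaginary parts that escape this rule is at most $n^{3-\alpha}$ up to logarithms, and smooth wave numbers attain this exponent. For $0<\alpha<1$, the randomly perturbed Lipschitz wave numbers of Section \ref{sec:sharp} retain their whole distribution of gain and loss. The following questions remain open.
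\begin{itemize}
\item Our arguments do not cover $\alpha=1$. This is the scaling of the damped wave equation, and \cite{Sj00} suggests that averaging persists there.
\item Theorem \ref{th:sharp} needs the random perturbation and a maximum along a segment. For analytic $\mu$ the count may be smaller: the bounds of \cite{HS} correspond formally to the exponent $2-\alpha/2$. The powers of $\log n$ in our two bounds have not been optimized.
\item In dimension $d\ge3$ the natural guess for the exponent is $d+1-\alpha$. The functions $a^\pm$ would vanish at the vertices of a cube but not along its edges, so a further idea is needed.
\end{itemize}

\end{document}
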